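\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand\E{\mathrm E}
\newcommand\pr{\mathrm P}
\newcommand\eps{\varepsilon}
\newcommand\cA{\mathcal A}
\newcommand\cB{\mathcal B}
\newcommand\cC{\mathcal C}
\newcommand\cD{\mathcal D}
\newcommand\cE{\mathcal E}
\newcommand\cN{\mathcal N}
\newcommand\cP{\mathcal P}
\newcommand\cR{\mathcal R}
\newcommand\cT{\mathcal T}
\newcommand\cW{\mathcal W}
\newcommand\dd{\,\mathrm d}
\newcommand\bck[1]{\left\langle#1\right\rangle}
\newcommand\KL[2]{D_{\mathrm{KL}}(#1\|#2)}
\newcommand\Po{\mathrm{Po}}

\begin{document}
\title{Logarithmic error bounds for the cavity method}
\author{Claude}
\date{Autonomous unpublished manuscript}

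\begin{abstract}
Coja-Oghlan, Krzakala, Perkins and Zdeborov\'a determined the mutual information of inference problems on sparse random factor graphs with $n$ variables up to an error $o(n)$, under a symmetry, a balance and a convexity condition. We prove that the Bethe formula is accurate up to $O(\ln n)$ for all average degrees outside a closed set of measure zero. Only the symmetry condition is needed. Thus the result covers the assortative stochastic block model with any number of communities, as well as the disassortative model and Low-Density Generator Matrix codes. An exceptional set is unavoidable: near a first-order phase transition the error is $\Omega(\sqrt n)$.
\end{abstract}
\maketitle

\section{Introduction}

How much does a sparse random graph reveal about a hidden assignment that was used to generate it? The cavity method of statistical physics answers this question by a calculation on a random tree \cite{Decelle,MM}. Coja-Oghlan, Krzakala, Perkins and Zdeborov\'a \cite{CKPZ} proved that for a large class of convex models with $n$ variables the answer is correct up to $o(n)$.

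This paper is about the size of that error. In general the free energy fluctuates on the scale $\sqrt n$, which is a natural barrier for arguments based on concentration. We show that for almost every average degree the error is only logarithmic, on either side of the information-theoretic threshold and without convexity. The reason is that the relevant Belief Propagation fixed point is almost always linearly stable. We prove this stability rather than assume it. Two examples precede the general result, which is stated in Section~\ref{S:general}.

\subsection{The stochastic block model}
Let $R$ be a symmetric $q\times q$ matrix with positive entries whose rows have average $1$. Choose $\sigma^*\in[q]^n$ uniformly, and obtain $G_{\rm sbm}$ by joining each pair $x,y$ independently with probability $\min\{1,dR(\sigma^*_x,\sigma^*_y)/n\}$. This includes the usual assortative and disassortative models.

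\begin{theorem}\label{T:sbm}
There are a concave function $i$ and a closed null set $\cN\subset(0,\infty)$ such that
$$I(\sigma^*,G_{\rm sbm})=n\,i(d)+O(\ln n),$$
uniformly for $d$ in compact subsets of $(0,\infty)\setminus\cN$. The function $i$ is given by Theorem~\ref{T:main} with the single weight function $R$.
\end{theorem}

\subsection{LDGM codes}
A uniform message $\sigma^*\in\{\pm1\}^n$ is encoded by $\Po(dn/k)$ parities of random $k$-sets. Each parity is flipped independently with probability $\eta\in(0,1/2)$. Let $G_{\rm code}$ consist of the sets and the received bits.

\begin{theorem}\label{T:ldgm}
For every $k\ge2$ there are a concave function $i$ and a closed null set $\cN$ such that $I(\sigma^*,G_{\rm code})=n\,i(d)+O(\ln n)$, uniformly on compact subsets of $(0,\infty)\setminus\cN$. For $k\geq3$ there is $d_0\in\cN$ such that the maximum error over $|d-d_0|\le n^{-1/2}$ is $\Omega(\sqrt n)$.
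\end{theorem}

\section{The cavity method, stability and the error term}\label{S:general}

\subsection{The mutual information}
Fix a set $\Omega$ of $q\ge2$ spins, an arity $k\ge2$, a finite set $\Psi$ of weight functions $\Omega^k\to(0,\infty)$ and a distribution $p$ on $\Psi$ with full support. Inside expectations $\psi$ denotes a sample from $p$. In the \emph{teacher-student scheme} the ground truth $\sigma^*\in\Omega^n$ is uniform. The factor graph $G^*$ consists of $\Po(dn/k)$ independent constraints $(\psi,y)\in\Psi\times[n]^k$, each chosen with probability proportional to $p(\psi)\psi(\sigma^*_y)$. Here $\sigma_y=(\sigma_{y_1},\dots,\sigma_{y_k})$.

We identify spins with unit vectors of $\mathbb R^\Omega$ and extend functions of spins multilinearly. Let $\cP(\Omega)$ be the simplex and $u$ its center. Let $\cP^2(\Omega)$ be the set of distributions on $\cP(\Omega)$, and $\cP^2_*(\Omega)$ the set of those with mean $u$. A common factor in the weights does not affect the model, so we assume $\E\psi(u,\dots,u)=1$. The symmetry condition of \cite{CKPZ} then reads
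\begin{description}
\item[SYM] $\E\psi(u,\dots,u,\omega,u,\dots,u)=1$ for every spin $\omega$ in every position.
\end{description}

Given $\rho\in\cP^2(\Omega)$, choose $\psi$, a uniform $h\in[k]$ and samples $\mu_1,\dots,\mu_k$ from $\rho$ independently. A \emph{$\rho$-message} is the random vector
$$m(\omega)=\psi(\mu_1,\dots,\mu_{h-1},\omega,\mu_{h+1},\dots,\mu_k).$$
If $\rho\in\cP^2_*(\Omega)$, then {\bf SYM} gives $\E m(\omega)=1$. With $\gamma=\Po(d)$ and independent $\rho$-messages $m_j$, put
$$v(\omega)=\frac1q\prod_{j=1}^\gamma m_j(\omega),\qquad \Phi[\rho]=\E\Phi(v)\quad\text{for }\Phi:(0,\infty)^\Omega\to\mathbb R.$$
Write $|\cdot|$ for the sum of the entries of a non-negative vector or matrix, and $\Lambda(t)=t\ln t$. Define
$$Q(\rho)=\E\Lambda(\psi(\mu_1,\dots,\mu_k)),\qquad
\cB(d,\rho)=\E\Lambda(|v|)-\frac{d(k-1)}kQ(\rho),\qquad
c_p=\frac1{kq^k}\sum_{\tau\in\Omega^k}\E\Lambda(\psi(\tau)).$$
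In this normalization \cite[Theorem 2.2]{CKPZ} states that
\begin{equation}\label{eq:old}
I(\sigma^*,G^*)=n\Big(c_pd-\sup_{\pi\in\cP^2_*(\Omega)}\cB(d,\pi)\Big)+o(n),
\end{equation}
provided that {\bf SYM}, a balance condition {\bf BAL} and a convexity condition {\bf POS} hold.

\subsection{Belief Propagation and stability}
Extend functions $w$ on $\cP(\Omega)$ homogeneously, $w(x)=|x|\,w(x/|x|)$. The density evolution operator is given by $\int w\dd\cT_d\rho=w[\rho]$. It maps $\cP_*^2(\Omega)$ to itself, and \emph{fixed points} are always taken in this set.

Independently of $v$, choose $\psi$ and two distinct uniform positions $h,h'$. Let $S(\omega,\omega')$ be the value of $\psi$ with $\omega$ at $h$, with $\omega'$ at $h'$ and with independent samples from $\rho$ elsewhere. Let $A_1,A_2,\dots$ be independent copies of the matrix
\begin{equation}\label{eq:A}
A=d(k-1)\,\mathrm{diag}(v)\,S.
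\end{equation}
Write $\wedge^2P$ for the matrix of $2\times2$ minors of $P$, and $\|\cdot\|_2$ for the Euclidean norm of a vector or matrix. Set
$$\chi_r=\E\frac{\|\wedge^2(A_1\cdots A_r)\|_2^2}{|A_1\cdots A_r|^3},\qquad\kappa(d,\rho)=\lim_{r\to\infty}\chi_r^{1/r}.$$
The limit exists by Section~\ref{S:linear}.

\begin{definition}
A fixed point $\pi$ of $\cT_d$ is \emph{stable} if $\kappa(d,\pi)<1$.
\end{definition}

This is a form of the physicists' requirement of finite spin glass susceptibility \cite{MM}. For the uninformative fixed point of the block model it says that $d$ is below the Kesten--Stigum bound.

\begin{theorem}\label{T:main}
Assume {\bf SYM}. There are a convex function $f$ and a closed null set $\cN\subset(0,\infty)$ such that, with $i(d)=c_pd-f(d)$,
\begin{equation}\label{eq:main}
I(\sigma^*,G^*)=n\,i(d)+O(\ln n)
\end{equation}
uniformly on compact subsets of $(0,\infty)\setminus\cN$. For $d\notin\cN$ we have
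$$f(d)=\max\{\cB(d,\pi):\pi\text{ is a stable fixed point of }\cT_d\},$$
and $f'(d)=Q(\pi)/k$ for a maximizer $\pi$. Moreover, $I(\sigma^*,G^*)/n\to i(d)$ for every $d>0$.
\end{theorem}

In particular, under the assumptions of \cite{CKPZ} the term $o(n)$ in \eqref{eq:old} is $O(\ln n)$ for all $d\notin\cN$. The uniform bound cannot be extended across a first-order phase transition.

\begin{proposition}\label{P:kink}
If $f$ is not differentiable at $d_0$, then $\max_{|d-d_0|\le n^{-1/2}}|I(\sigma^*,G^*)-n\,i(d)|=\Omega(\sqrt n)$.
\end{proposition}

\subsection{Discussion and related work}
The closest earlier result is due to Panagiotou and Pasch \cite{PP}. They extend \eqref{eq:old} to non-uniform priors and obtain a polynomial rate of convergence for all $d$, under versions of {\bf BAL} and {\bf POS}. Given degree distributions are treated in \cite{CHLMPP}, again under convexity. Below the condensation threshold the free energy of convex models is known to constant order \cite{CEJKK}. Mossel, Sly and Sohn \cite{MSS} analyze general planted models below the weak recovery threshold. In these two works the relevant fixed point is the uninformative one.

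Without convexity, Yu and Polyanskiy \cite{YP} found the limit of $I/n$ for two symmetric communities. For two communities of arbitrary sizes, Dominguez and Mourrat \cite{DM} showed that the limit, if it exists, is the value of the Bethe functional at some fixed point. They also showed that the unrestricted supremum in \eqref{eq:old} can be wrong without convexity. The point of Theorem~\ref{T:main} is the error term \eqref{eq:main}; we prove convergence along the way because the argument needs it. We do not decide whether $O(\ln n)$ can be replaced by $O(1)$, or whether $\cN$ is countable.

Several ingredients come from earlier work. Pinning is due to \cite{Montanari,RT}, and its combination with the Aizenman--Sims--Starr scheme \cite{ASS} follows \cite{CKPZ}. We sharpen it by a leave-one-out covariance estimate of the kind used in learning theory \cite{FV}. Concentration of overlaps, and its link to differentiability, is studied in \cite{BP,CI,DM}. The continuity of $\kappa$ is an elementary relative of \cite{FS}. The lower bound combines endogeny \cite{AB} with a first moment count of labelings, as in \cite{BC,Bowen}.

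\subsection{Preliminaries and notation}
From now on {\bf SYM} is assumed, and average degrees range over a compact subset of $(0,\infty)$. Positive constants $c,C$ may depend on this set, on the model and on a fixed point under discussion, but not on $n$.

Let $M=q+2$. For a signed measure $\zeta$ on $\cP(\Omega)$ write $\zeta(w)=\int w\dd\zeta$ and
$$\|\zeta\|=\sup\{|\zeta(w)|:\|w\|_{C^M}\le1\},\qquad\|\zeta\|_*=\sup\{|\zeta(w)|:\|w\|_{C^{2M+1}}\le1\}.$$
Both norms metrize weak convergence on $\cP^2(\Omega)$. We call $\zeta$ \emph{centered} if it annihilates affine functions. For a random $\zeta$,
\begin{equation}\label{eq:fourier}
\E\zeta(w)^2\le\eps\|w\|_{C^1}^2\ \text{ for all }w\qquad\Longrightarrow\qquad\E\|\zeta\|^2\le C\eps.
\end{equation}
Indeed, a function with $\|w\|_{C^M}\le 1$ has a periodic extension to $\mathbb R^{q-1}$ with Fourier coefficients $O((1+\|j\|_2)^{-M})$. Now apply Minkowski's inequality and $\sum_j(1+\|j\|_2)^{1-M}<\infty$.

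A function on $(0,\infty)$ or $(0,\infty)^\Omega$ is \emph{tame} if, for all $K\ge2$, its derivatives of orders $0,\dots,2M+1$ are bounded by $K^C$ when all coordinates lie in $[1/K,K]$. Examples are $\Lambda$ and the homogeneous extension of any $w$ with $\|w\|_{C^{2M+1}}\le1$.

We write $\pi\preceq\pi'$ if there is a coupling $(\mu,\mu')$ of $\pi,\pi'$ with $\E[\mu'|\mu]=\mu$. Then $(\pi'-\pi)(w)\ge0$ for convex $w$. Finally, we use Marton's inequality \cite{Marton}: if $\pr$ is a product measure on $n$ coordinates, then any $\pr'$ can be coupled with $\pr$ so that the expected Hamming distance is at most $(n\KL{\pr'}{\pr}/2)^{1/2}$.

\section{The accuracy of the replica symmetric solution}

\subsection{Overview}
We reveal about $\theta n$ spins. The empirical distribution of the posterior marginals then solves the density evolution equation up to a mean square error of order $1/(\theta n)$, on average over $\theta$. Near a stable fixed point this equation can be inverted. For constant $\theta$, adding the $n$th variable therefore costs an error $O(1/n)$. Removing the revealed spins costs $O(\int_{1/n}^1\dd\theta/\theta)$. Both steps total $O(\ln n)$. The main work is to show that the fixed point is stable and that the marginals rarely stray from it.

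\subsubsection{The Poisson model}
Let $\nu$ be the law of $(\psi,y)$ with $\psi$ from $p$ and $y\in[n]^k$ uniform. For $a>0$ and $\theta\in[0,1]$, the observation $G=G(n,a,\theta)$ has two parts, which are independent given $\sigma^*$. The first is a Poisson process of constraints with intensity $(an/k)\psi(\sigma^*_y)\nu(\psi,y)$. The second consists of $\Po(n\theta)$ \emph{pins} $(x,\sigma^*_x)$ at independent uniform variables $x$.

Under the \emph{null law} the intensity is $(an/k)\nu$ and the pins carry independent uniform spins. Given $\sigma^*=\sigma$, the density of $G$ with respect to the null law is
\begin{equation}\label{eq:L}
\mathcal L(\sigma)=\exp\Big(-\frac{an}k(\bar\psi(\lambda_\sigma)-1)\Big)\prod_{(\psi,y)}\psi(\sigma_y)\prod_{(x,\omega)}q\mathbf 1\{\sigma_x=\omega\}.
\end{equation}
Here $\lambda_\sigma$ is the empirical distribution of the spins and $\bar\psi(\lambda)=\E\psi(\lambda,\dots,\lambda)$. By {\bf SYM}, $\bar\psi(\lambda)=1+O(\|\lambda-u\|_2^2)$.

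Let $\bck\cdot$ be the posterior average, $\mu_x$ the posterior marginal of $x$ and $\rho=\frac1n\sum_x\delta_{\mu_x}$. The mean $\bar\rho=\bck{\lambda_\sigma}$ of $\rho$ satisfies
\begin{equation}\label{eq:mean}
\E\bar\rho=u,\qquad\E\|\bar\rho-u\|_2^2\le\E\bck{\|\lambda_\sigma-u\|_2^2}\le1/n.
\end{equation}
Put $Z=q^{-n}\sum_\sigma\mathcal L(\sigma)$, $F(n,a,\theta)=\E\ln Z$ and $F_n(a)=F(n,a,0)$. Thus $F$ is the divergence of $G$ from the null law, and it equals the null expectation of $\Lambda(Z)$. Differentiating this expectation gives, with an independent $(\psi,y)$ from $\nu$,
\begin{equation}\label{eq:deriv}
\partial_aF=\frac nk\E\big[\Lambda(\bck{\psi(\sigma_y)})-\psi(\sigma^*_y)+1\big]=\frac nk\E\Lambda(\bck{\psi(\sigma_y)})+O(1),\qquad
\partial_\theta F=n\,\E\KL{\mu_n}{u}.
\end{equation}
A model $G^+$ with larger parameters is obtained from $G$ by adding observations; we write $G\subset G^+$. Hence, by Jensen's inequality, $F$ is convex in $a$. Also $F/n$ is Lipschitz in $(a,\theta)$, uniformly in $n$.

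Suppose that two observations $G,G'$ of $\sigma^*$ can be coupled to differ in $O(1)$ constraints in expectation. Then
\begin{equation}\label{eq:transfer}
|I(\sigma^*,G)-I(\sigma^*,G')|\le H(G|G')+H(G'|G)=O(\ln n).
\end{equation}
This applies to $G^*$ and $G(n,d,0)$, since $\E|\bar\psi(\lambda_{\sigma^*})-1|=O(1/n)$. For $G(n,d,0)$ we have $I=\E\ln\mathcal L(\sigma^*)-F_n(d)$ and $\E\ln\mathcal L(\sigma^*)=c_pdn+O(1)$. Therefore
\begin{equation}\label{eq:IF}
I(\sigma^*,G^*)=c_pdn-F_n(d)+O(\ln n).
\end{equation}

\subsubsection{Pinning and the cavity equation}
Deleting the variable $n$ together with its constraints and pins leaves a copy $G^-$ of $G(n-1,a^-,\theta)$, where $a^-=a(1-1/n)^{k-1}$. Quantities that refer to $G^-$ carry a minus sign. The first part of the next lemma is the usual pinning lemma. Its third part is linear in $\Delta$, whereas the first part alone would give $\sqrt\Delta$.

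\begin{lemma}\label{L:pin}
There is $\Delta=\Delta(n,a,\theta)\ge1/(n\theta)$ with
\begin{equation}\label{eq:Delta}
\int_t^{2t}\Delta(n,a,\theta)\dd\theta\le C/n\qquad(0<t\le1/2)
\end{equation}
such that the following hold in $G$, and also after deleting one or two variables. Let $y$ be a uniform $\ell$-tuple of variables and $\mu_y$ the posterior law of $\sigma_y$.
\begin{enumerate}
\item[(a)] $\E\|\mu_y-\mu_{y_1}\otimes\dots\otimes\mu_{y_\ell}\|_{\rm TV}^2\le C^\ell\Delta$.
\item[(b)] The vector-valued measure $\cC=\frac1n\sum_x(\sigma_x^*-\mu_x)\delta_{\mu_x}$ satisfies $\E\|\cC\|^2\le C\Delta$.
\item[(c)] If $\Phi$ is tame and $\varphi$ is a function on $\Omega^\ell$ whose coordinates lie in $[K^{-\ell},K^\ell]$, then
$$|\E\Phi(\bck{\varphi(\sigma_y)})-\E\Phi(\varphi(\mu_{y_1},\dots,\mu_{y_\ell}))|\le C_K^\ell\Delta.$$
\end{enumerate}
\end{lemma}

Let $e^{-g(\sigma,\omega)}$ be the ratio of the exponential factors in \eqref{eq:L} for $G$ at $(\sigma,\omega)$ and for $G^-$ at $\sigma\in\Omega^{n-1}$. Draw the constraints containing $n$ from the null law, independently of everything else. With the product taken over these constraints, put
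$$X(\omega)=\frac1q\Big\langle e^{-g(\sigma,\omega)}\prod_{(\psi,y)}\psi((\sigma,\omega)_y)\Big\rangle^-.$$
Given $G^-$, the true constraints at $n$ have density $|X|$ with respect to the null law. If $n$ is not pinned, its marginal is $X/|X|$. Summing over the pins at $n$, we obtain
\begin{align}
\E[w(\mu_n)|G^-]&=e^{-\theta}\E[w(X)|G^-]+\frac{1-e^{-\theta}}q\sum_\omega w(\omega),\label{eq:root}\\
F(n,a,\theta)-F(n-1,a^-,\theta)&=\E\Phi_\theta(X),\label{eq:ass}
\end{align}
where $\Phi_\theta(x)=e^{-\theta}\Lambda(|x|)+(1-e^{-\theta})\sum_\omega\Lambda(x(\omega))+\theta|x|\ln q$ is tame. Accordingly, let
$$\cT\rho=\cT_{a,\theta}\rho=e^{-\theta}\cT_a\rho+\frac{1-e^{-\theta}}q\sum_\omega\delta_\omega .$$
In the model $G(n,a,\theta)$ the notation $\Phi[\rho]$ refers to average degree $a$.

\begin{lemma}\label{L:cav}
\begin{enumerate}
\item[(a)] $\E\|\rho-\rho^-\|^2+\|\E\rho-\E\rho^-\|+\E\|\rho-\cT\rho\|^2\le C\Delta$.
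\item[(b)] For tame $\Phi$ and deterministic $\pi\in\cP^2(\Omega)$ we have $|\E\Phi(X)-\E\Phi[\rho^-]|\le C(\Delta+\E\|\rho-\pi\|^2)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{L:inv}
Let $\pi$ be a stable fixed point of $\cT_d$. There is $\eta>0$ such that the following hold for $(a,\theta)$ near $(d,0)$.
\begin{enumerate}
\item[(a)] $\cT$ has a unique fixed point $\pi_{a,\theta}$ within distance $3\eta$ of $\pi$. It attracts all points of $\cP^2_*(\Omega)$ in this ball and is continuous in $(a,\theta)$. Moreover, $\pi_{a,0}$ is stable.
\item[(b)] If $\rho\in\cP^2(\Omega)$ and $\|\rho-\pi\|\le3\eta$, then $\|\rho-\pi_{a,\theta}\|\le C(\|\rho-\cT\rho\|+\|\bar\rho-u\|_2)$.
\item[(c)] The derivative $L$ of $\cT$ at $\pi_{a,\theta}$ satisfies $\|\zeta\|_*\le C\|\zeta-L\zeta\|_*$ for all centered $\zeta$.
\end{enumerate}
\end{lemma}

\subsubsection{Phases}
A sequence of parameters $(n,a,\theta)$ is \emph{regular at $d$} if $a\to d$, $\theta\to0$ and $\Delta\to0$. Such sequences exist, because by \eqref{eq:Delta} every interval $[t,2t]$ contains a $\theta$ with $\Delta\le C/(nt)$. We call $\pi$ the \emph{phase at $d$} along a subsequence of the integers if $\rho\to\pi$ in probability for all sequences that are regular at $d$ and have $n$ in that subsequence.

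\begin{proposition}\label{P:phase}
Every subsequence has a further subsequence along which $F_n/n$ converges to a convex function $f$ and the following holds. At each point $d$ of the set $\cR$ where $f$ is differentiable there is a phase $\pi_d$. It is a fixed point of $\cT_d$ with $Q(\pi_d)=kf'(d)$. The map $d\mapsto\pi_d$ is continuous and $\preceq$-increasing on $\cR$. Finally, along a sequence $\theta\downarrow0$ there are fixed points $\pi^\theta\succeq\pi_d$ of $\cT_{d,\theta}$ that converge to $\pi_d$.
\end{proposition}

\begin{proposition}\label{P:stable}
In Proposition~\ref{P:phase} the phase $\pi_d$ is stable for almost every $d$.
\end{proposition}

\begin{proposition}\label{P:lower}
If $\pi$ is a stable fixed point of $\cT_d$, then $\liminf F_n(d)/n\ge\cB(d,\pi)$.
\end{proposition}

These three propositions imply that $F_n/n$ converges. The last one controls the probability of finding the system in a wrong phase.

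\begin{proposition}\label{P:rare}
Suppose that $F_n/n\to f$, that $f$ is differentiable at $d$, and that a stable fixed point $\pi$ is the phase at $d$ along all integers. Then $\E\|\rho-\pi_{a,\theta}\|^2\le C\Delta$ for all $n$ and all $(a,\theta)$ near $(d,0)$ with $\theta>0$.
\end{proposition}

We prove Lemmas~\ref{L:cav} and~\ref{L:inv} and the four propositions in this order. Theorem~\ref{T:main} follows in Section~\ref{S:finish}, and Lemma~\ref{L:pin} is proved in Section~\ref{S:pin}.

\subsection{The cavity equation}
Since the gradient of $\bar\psi$ along the simplex vanishes at $u$, Taylor's formula gives bounded deterministic vectors $b_\omega$ with
$$g(\sigma,\omega)=b_\omega\cdot(\lambda_\sigma-u)+O(\|\lambda_\sigma-u\|_2^2+1/n).$$
All quantities below grow at most exponentially in the degree of $n$. At a cost of $O(1/n)$ we may therefore assume that there are $\gamma=\Po(a)$ null constraints at $n$, each containing $n$ exactly once. Their other entries form a uniform $(k-1)\gamma$-tuple $y$. Let $\varphi(\sigma_y)\in\mathbb R^\Omega$ be $1/q$ times the product of their weights, as a function of the spin of $n$. Let $\varphi'$ be the matrix with rows $-\varphi_\omega b_\omega$. Then
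\begin{equation}\label{eq:X}
X=\bck{\varphi(\sigma_y)}^-+\bck{\varphi'(\sigma_y)(\lambda_\sigma-u)}^-+O\Big(C^\gamma\big(\bck{\|\lambda_\sigma-u\|_2^2}^-+1/n\big)\Big).
\end{equation}
Note that the average of $\Phi(\varphi(\mu^-_{y_1},\mu^-_{y_2},\dots))$ over the new constraints is $\Phi[\rho^-]$.

\begin{proof}[Proof of Lemma~\ref{L:cav}]
We begin with (b). Let $\lambda^*$ be the empirical distribution of the first $n-1$ true spins. Given $G^-$, these spins are a posterior sample. Hence \eqref{eq:X}, \eqref{eq:mean} and Lemma~\ref{L:pin}(c) yield
$$\E\Phi(X)=\E\Phi[\rho^-]+\E[Y(\lambda^*-u)]+O(\Delta),\qquad
Y=\E\big[\nabla\Phi(\bck{\varphi(\sigma_y)}^-)^{\mathsf T}\varphi'(\sigma_y^*)\,\big|\,\sigma^*,G^-\big].$$
In $Y$ first replace $\bck{\varphi(\sigma_y)}^-$ by $\varphi(\mu^-_{y_1},\dots)$. Then replace each $\sigma^*_{y_j}$ in turn by $\mu^-_{y_j}$. Finally replace $\rho^-$ by $\pi$. By Lemma~\ref{L:pin}(a),(b) the mean square errors are $O(\Delta)$, $O(\Delta)$ and $O(\E\|\rho^--\pi\|^2)$. The result is deterministic and $\E\lambda^*=u$. So Cauchy--Schwarz bounds the middle term by $C(\Delta+\E\|\rho^--\pi\|^2)$, and (b) follows from (a).

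We turn to (a). The posterior of the first $n-1$ spins in $G$ is that of $G^-$, reweighted by a function with values in $[C^{-\gamma-1},C^{\gamma+1}]$. Up to an error $C^{\gamma+1}(\|\lambda_\sigma-u\|_2+1/n)$ this function depends on $\sigma_y$ only. Moreover $|X|\le C^{\gamma+1}$. Applying Lemma~\ref{L:pin}(a) to $y$ and one further uniform variable, we get
\begin{equation}\label{eq:delete}
\E\|\mu_x-\mu_x^-\|_2^2\le C\Delta\qquad(x<n).
\end{equation}
This bounds the first term of (a). It also bounds the second, by Taylor's formula and $\E[\mu_x|G^-]=\mu_x^-$.

For the third term let $\|w\|_{C^1}\le1$. Write $G^x$ for $G$ with $x$ deleted. By \eqref{eq:root}, \eqref{eq:X}, \eqref{eq:delete} and Lemma~\ref{L:pin}(a),
\begin{equation}\label{eq:cond}
\E\big(\E[w(\mu_x)|G^x]-(\cT\rho)(w)\big)^2\le C\Delta.
\end{equation}
Put $\alpha_x=w(\mu_x)-\E[w(\mu_x)|G^x]$. Let $\alpha_1'$ be the quantity $\alpha_1$ computed in $G^2$, and $\alpha_2'$ the quantity $\alpha_2$ computed in $G^1$. The estimates \eqref{eq:delete} and \eqref{eq:cond}, used in $G$ and in $G^2$, give $\E(\alpha_1-\alpha_1')^2\le C\Delta$.

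Since $\alpha_1'$ is determined by $G^2$, we have $\E\alpha_1'\alpha_2=0$. Likewise $\E\alpha_1\alpha_2'=0$. Given the spins of $3,\dots,n$ and the observations among these variables, $\alpha_1'$ and $\alpha_2'$ are independent and identically distributed. Thus $\E\alpha_1'\alpha_2'\ge0$, and
$$\E\alpha_1\alpha_2=\E(\alpha_1-\alpha_1')(\alpha_2-\alpha_2')-\E\alpha_1'\alpha_2'\le C\Delta.$$
Consequently $\E(\frac1n\sum_x\alpha_x)^2\le C\Delta$. With \eqref{eq:cond} this gives $\E(\rho(w)-(\cT\rho)(w))^2\le C\Delta$, and \eqref{eq:fourier} completes the proof.
\end{proof}

\subsection{Linearized density evolution}\label{S:linear}
For $\rho,\rho'\in\cP^2(\Omega)$ choose $s\in[0,1]$ uniformly. Let $A$ be $e^{-\theta}$ times the matrix \eqref{eq:A} for the degree $a$ and the distribution $(1-s)\rho+s\rho'$. Differentiating in $s$ shows that
\begin{equation}\label{eq:secant}
\cT\rho'-\cT\rho=L(\rho'-\rho),\qquad\text{where }(L\zeta)(w)=\int\E w(A\mu)\dd\zeta(\mu).
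\end{equation}
We call $L$ the \emph{secant} between $\rho$ and $\rho'$. For $\rho=\rho'$ it is the derivative. It is bounded in both norms. Since $w$ is homogeneous, composing secants amounts to multiplying independent matrices. Since $w(A\,\cdot)$ is convex whenever $w$ is, secants preserve the cone of measures that are non-negative on convex functions.

Let $P$ be a product of such matrices. Any two entries in the same row of $P$ have ratio at most $C$, whatever the length of the product. Put $P^\circ=P-P\mathbf 1\mathbf 1^{\mathsf T}P/|P|$. Then
\begin{equation}\label{eq:P}
c|P||P'|\le|PP'|\le|P||P'|,\qquad c\|P^\circ\|_2\le\frac{\|\wedge^2P\|_2}{|P|}\le C\|P^\circ\|_2,\qquad\frac{Px}{|Px|}-\frac{Pu}{|Pu|}=\frac{P^\circ x}{|Px|}.
\end{equation}
For the middle relation, note that the entries of $|P|P^\circ$ are sums of minors and that $P-P^\circ$ has rank one. In particular $\chi_r$ is comparable to $\E[\|P^\circ\|_2^2/|P|]$ with $P=A_1\cdots A_r$.

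Since $\wedge^2$ is multiplicative, $\chi_{r+r'}\le C\chi_r\chi_{r'}$. Hence $\kappa$ exists for every secant, and
\begin{equation}\label{eq:kappa}
\kappa<1\quad\Longleftrightarrow\quad\chi_r\to0.
\end{equation}

\begin{lemma}\label{L:cont}
The number $\kappa$ of a secant is continuous in $(a,\theta,\rho,\rho')$.
\end{lemma}
\begin{proof}
With $P=A_1\cdots A_r$, let $J_r=\E[(\wedge^2P\otimes\wedge^2P)/|P|^3]$. This is a finite matrix that depends continuously on the parameters, so its spectral radius $s_r$ does too. For independent copies $P_i$ of $P$, the expectation $\E[\|\wedge^2(P_1\cdots P_j)\|_2^2/\prod_i|P_i|^3]$ is within a constant factor of $\|J_r^j\|_2$. By \eqref{eq:P}, therefore, $s_r\le\kappa^r\le Cs_r$. Now let $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:inv}]
By \eqref{eq:P}, the map $\mu\mapsto P\mu/|P\mu|-Pu/|Pu|$ and its derivatives of any fixed order are $O(\|P^\circ\|_2/|P|)$ on $\cP(\Omega)$. Subtract from $w$ its tangent at $Pu/|Pu|$. This changes $w(P\mu)$ by a linear function of $\mu$. By the chain rule, what remains has $C^M$ norm at most $C\|w\|_{C^M}\|P^\circ\|_2^2/|P|$. Thus, for secants $L_1,\dots,L_r$ with matrix product $P$ and for centered $\zeta$,
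\begin{equation}\label{eq:contr}
\|L_1\cdots L_r\zeta\|\le C\,\E\big[\|P^\circ\|_2^2/|P|\big]\,\|\zeta\|,
\end{equation}
where $C$ is independent of $r$. The same holds for $\|\cdot\|_*$.

As $\pi$ is stable, we can fix $r$ such that the factor in \eqref{eq:contr} is below $1/4$, in both norms, when each $L_i$ is the derivative at $\pi$. By continuity, $\cT^r$ is a $\frac12$-contraction of a small closed ball of $\cP^2_*(\Omega)$ around $\pi$ into itself, for all $(a,\theta)$ near $(d,0)$. Its fixed point $\pi_{a,\theta}$ is continuous in $(a,\theta)$. The point $\cT\pi_{a,\theta}$ lies in the ball and is fixed by $\cT^r$ as well, so it equals $\pi_{a,\theta}$. Together with Lemma~\ref{L:cont} this proves (a).

For $\rho$ in the ball we have $\|\rho-\pi_{a,\theta}\|\le2\|\rho-\cT^r\rho\|\le C\|\rho-\cT\rho\|$. A general $\rho$ can be moved into $\cP^2_*(\Omega)$ by mixing in an atom of weight $O(\|\bar\rho-u\|_2)$. This gives (b) for small $\eta$. Finally, $\|\zeta\|_*\le2\|\zeta-L^r\zeta\|_*\le C\|\zeta-L\zeta\|_*$, which is (c).
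\end{proof}

\subsection{The phases}
For $\pi\in\cP^2_*(\Omega)$ let $\cA(\pi)\subset\mathbb R^\Omega$ be the linear span of the support of $\pi$. Let $\cW(\pi)$ be the span of the support of a $\pi$-message. If $\pi$ is a fixed point of $\cT_d$, then $\cA(\pi)$ is spanned by the finite pointwise products of messages. So it is an algebra that contains $\mathbf 1$ and $\cW(\pi)$. Orthogonal projections are denoted by $\Pi$.

\begin{lemma}\label{L:rigid}
Let $\pi\preceq\pi'$ and $w_0(\mu)=\|\Pi_{\cW(\pi)}\mu\|_2^2$. Then $Q(\pi')-Q(\pi)\ge c(\pi)\,(\pi'-\pi)(w_0)\geq0$. If $\pi,\pi'$ are fixed points of the same $\cT_d$ and $Q(\pi)=Q(\pi')$, then $\pi=\pi'$.
\end{lemma}
\begin{proof}
Take independent martingale pairs $(\mu_j,\mu_j')$, and build messages $m,m'$ from them with the same $\psi,h$. By the strong convexity of $\Lambda$ on bounded sets and by conditional Jensen,
$$Q(\pi')-Q(\pi)\ge c\,\E(m'\cdot\mu_h'-m\cdot\mu_h)^2\ge c\,\E(m\cdot(\mu_h'-\mu_h))^2.$$
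The first assertion follows because $\E[mm^{\mathsf T}]$ is positive definite on $\cW(\pi)$.

If $Q(\pi)=Q(\pi')$, both squares vanish. So $(m'-m)\cdot\mu_h'=0$ almost surely, which means that $m'-m\perp\cA(\pi')$. But $m'\in\cA(\pi')$, and so is its conditional expectation $m$. Hence $m=m'$, and $\pi=\cT_d\pi=\cT_d\pi'=\pi'$.
\end{proof}

For an event $\cE$ determined by $G$ we write $\pr_\cE,\E_\cE$ for conditioning on $\cE$. This conditioning does not change the posterior.

\begin{lemma}\label{L:limit}
Let $G\subset G^+$ have parameters tending to $(d,0)$ and $(d^+,\theta^+)$, and suppose that $\Delta,\Delta^+=o(\pr[\cE])$. Let $(\pi,\pi^+)$ be a subsequential limit in law of $(\rho,\rho^+)$ under $\pr_\cE$. Then almost surely $\pi$ and $\pi^+$ are fixed points of $\cT_{d,0}$ and $\cT_{d^+,\theta^+}$, and $\pi\preceq\pi^+$.
\end{lemma}
\begin{proof}
The fixed point properties follow from \eqref{eq:mean} and Lemma~\ref{L:cav}(a). For smooth $w$, Lemma~\ref{L:pin}(b) shows that
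$$\frac1n\sum_xw(\mu_x)(\mu_x^+-\mu_x)=\E[\cC(w)|G,G^+]\to0$$
in $\pr_\cE$-probability. So every limit of the empirical distribution of the pairs $(\mu_x,\mu_x^+)$ is a martingale coupling.
\end{proof}

The next lemma says that a few more pins erase the effect of conditioning.

\begin{lemma}\label{L:couple}
Consider a regular sequence and events $\cE$ determined by $G$ with $\pr[\cE]\ge1/n$.
\begin{enumerate}
\item[(a)] The laws $\pr_\cE$ and $\pr$ can be coupled to differ in $O(n^{2/3})$ spins and constraints in expectation. Under both laws the expected numbers of pins, and of constraints containing a pinned variable, are $o(n)$.
\item[(b)] By adding pins one obtains a regular sequence $G^+\supset G$ with $\Delta^+=O(\Delta)$ such that the laws of $\rho^+$ under $\pr_\cE$ and under $\pr$ have weak distance $o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Generate the constraints by thinning a Poisson process of candidates that has intensity $Cn\nu$ and uniform marks. Let block $x$ consist of $\sigma^*_x$ and the candidates whose first variable is $x$. The blocks are independent, and conditioning on $\cE$ costs divergence at most $\ln n$. Marton's inequality gives a coupling in which at most $\sqrt{n\ln n}$ blocks differ in expectation. Outside an event of superpolynomially small probability no variable meets more than $\ln^2n$ candidates. This proves the first claim of (a). The second follows from Poisson tail bounds.

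Denote the coupled pairs by $(\sigma^*,G)$ and $(\sigma',G')$, and disregard repetitions of pins. Let $\Xi$ list the spins and constraints in which they differ, together with the pinned variables of both and their spins. By (a), $H(\Xi)=o(n)$. Add pins at rate $s$ to both, at the same locations. For a uniform variable $x$ the chain rule gives
$$\int_0^\infty I(\sigma_x^*,\Xi\,|\,x,G^+)\dd s\le H(\Xi)/n,$$
and likewise for the primed pair. Choose $t\to0$ with $t\ge\theta$ and $H(\Xi)=o(nt)$. By Markov's inequality and \eqref{eq:Delta}, some $s\in[t,2t]$ makes both informations $o(1)$ and gives $\Delta^+=O(1/(nt))=O(\Delta)$.

By Pinsker's inequality, revealing $\Xi$ then changes the marginal of $x$ by $o(1)$ on average, in either model. Once $\Xi$ is revealed the two observations determine each other. Moreover $\sigma_x^*=\sigma_x'$ with probability $1-o(1)$. Thus the marginals in the two models agree up to $o(1)$ on average.
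\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:phase}]
By Arzel\`a--Ascoli we may assume that $F_n/n\to f$. Let $d\in\cR$ and take a sequence that is regular at $d$. The convex functions $F(n,\cdot,\theta)/n$ converge to $f$. Hence \eqref{eq:deriv} and Lemma~\ref{L:pin}(a) give $\E Q(\rho)\to kf'(d)$. If $G\subset G^+$ are both regular at $d$, Lemmas~\ref{L:rigid} and~\ref{L:limit} therefore imply that
\begin{equation}\label{eq:same}
\|\rho-\rho^+\|\to0\quad\text{in probability}.
\end{equation}

Suppose that a limit law of $\rho$ is not a point mass. Take a continuity set $O$ whose probability lies in $(0,1)$, and let $\cE=\{\rho\in O\}$. By Lemma~\ref{L:couple}(b) and \eqref{eq:same}, $\rho$ has the same limit law under $\pr_\cE$ as under $\pr$, which is absurd. Furthermore, any two regular sequences are contained in a third. Consequently there are deterministic $\pi_{d,n}$, whose limit points are fixed points, such that
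\begin{equation}\label{eq:conc}
\|\rho-\pi_{d,n}\|\to0\quad\text{in probability, for all sequences regular at }d.
\end{equation}
Equivalently, $\E\|\rho-\pi_{d,n}\|$ is arbitrarily small once $|a-d|$, $\theta$ and $\Delta$ are small. In particular $\limsup_n\|\pi_{d',n}-\pi_{d,n}\|\to0$ as $d'\to d$ in $\cR$. Pass to a subsequence along which $\pi_{d,n}$ converges for all $d$ in a countable dense subset of $\cR$. Then it converges for every $d\in\cR$, and the limit $\pi_d$ is continuous in $d$. Monotonicity follows from Lemma~\ref{L:limit}.

Finally, fix a small $t>0$. Choose $G^+\supset G$ with degree $d$, pinning rate in $[t,2t]$ and $\Delta^+\to0$. By Lemma~\ref{L:limit}, a subsequential limit of $\rho^+$ is almost surely a fixed point of some $\cT_{d,\theta}$, $\theta\in[t,2t]$, that dominates $\pi_d$. By \eqref{eq:conc} its expected distance from $\pi_d$ tends to zero with $t$.
\end{proof}

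\subsection{Stability}
We prove Proposition~\ref{P:stable}. The idea is that an instability would amplify a small amount of extra information beyond what is available. Suppose that $\pi\preceq\pi'$, that $\pi=\cT_d\pi$, and that $\zeta=\pi'-\cT_d\pi'$ is non-negative on convex functions. Let $L$ be the secant of $\cT_d$ between $\pi$ and $\pi'$. Then $\pi'-\pi=\zeta+L(\pi'-\pi)$. Iterating, we get
\begin{equation}\label{eq:response}
\sum_{r\ge1}(L^r\zeta)(w)\le(\pi'-\pi)(w)\qquad\text{for convex }w.
\end{equation}
We will take $w(\mu)=\|\Pi\mu\|_2^2$ for a projection $\Pi$. If $x\ge0$ is a random vector with mean $u$, then by \eqref{eq:P}
\begin{equation}\label{eq:gain}
\E_xw(Px)-w(Pu)=\E_x\big[\|\Pi P^\circ x\|_2^2/|Px|\big].
\end{equation}

\subsubsection*{Step 1: $\kappa(d,\pi_d)\le1$ for every $d\in\cR$}
Take $\pi'=\pi^\theta$ from Proposition~\ref{P:phase}. For convex $w$, keeping only the event $\gamma=0$ gives
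$$\zeta(w)=(1-e^{-\theta})\E\Big[\sum_\omega v(\omega)w(\omega)-w(v)\Big]\ge(1-e^{-\theta})e^{-d}\Big(\frac1q\sum_\omega w(\omega)-w(u)\Big).$$
Use \eqref{eq:response} and \eqref{eq:gain} with $\Pi$ the identity and $x$ a uniform unit vector. They show that $\sum_r\chi_r<\infty$ for the secant between $\pi_d$ and $\pi^\theta$. Now let $\theta\downarrow0$ and apply Lemma~\ref{L:cont}.

\subsubsection*{Step 2: the directions that messages can see}
The spaces $\cA(\pi_d)$ increase with $d$, and so does $f'$. Hence almost every $d\in\cR$ has the following two properties. First, $f'(d')-f'(d)=O(d'-d)$ as $d'\downarrow d$ in $\cR$. Second, $\cA(\pi_{d'})=\cA(\pi_d)$ for some $d'>d$ in $\cR$. Fix such a $d$. Write $\pi,\cA,\cW$ for the objects at $d$, and $P_r=A_1\cdots A_r$ for the product of the matrices \eqref{eq:A} at $(d,\pi)$.

Take $\pi'=\pi_{d'}$, so that $\zeta=\cT_{d'}\pi'-\cT_d\pi'$. The derivative of $\E w(v)$ in the degree is $\E[w(vm)-w(v)]$, where $m$ is a further $\pi'$-message and the product is pointwise. For convex $w$ this gives
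$$\zeta(w)\ge(d'-d)e^{-d'}\big(\E w(m/q)-w(u)\big).$$
Apply \eqref{eq:response} and \eqref{eq:gain} with $\Pi=\Pi_\cW$. By Lemma~\ref{L:rigid}, the right side of \eqref{eq:response} is at most $C(f'(d')-f'(d))=O(d'-d)$. Divide by $d'-d$ and let $d'\downarrow d$. Fatou's lemma and the positivity of $\E[mm^{\mathsf T}]$ on $\cW$ yield
\begin{equation}\label{eq:visible}
\sum_r\E\big[\|\Pi_\cW P_r^\circ\Pi_\cW\|_2^2/|P_r|\big]<\infty.
\end{equation}

\subsubsection*{Step 3: the remaining directions}
By multilinearity, both $S$ and $S^{\mathsf T}$ map $\cA$ into $\cW\subset\cA$. As $\cA$ is an algebra, $\mathrm{diag}(v)$ preserves $\cA$. So $P_r$ commutes with $\Pi_\cA$. Writing $\Pi^\perp$ for the complementary projection and using $\mathbf 1\in\cA$, we obtain the orthogonal decomposition
\begin{equation}\label{eq:block}
P_r^\circ=\Pi_\cA P_r^\circ\Pi_\cA+\Pi^\perp P_r\Pi^\perp.
\end{equation}
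Choose $d'>d$ with $\cA(\pi_{d'})=\cA$, and let primes refer to $(d',\pi_{d'})$. Then \eqref{eq:block} holds for $P_r'$ with the same projections. The matrix \eqref{eq:A} is multilinear in independent samples, $\pi\preceq\pi_{d'}$, and the additional messages have mean $\mathbf 1$. Hence there is a coupling with $\E[P_r'|P_r]=(d'/d)^rP_r$. The function $P\mapsto\|\Pi^\perp P\Pi^\perp\|_2^2/|P|$ is convex and homogeneous of degree one. By Jensen's inequality and Step 1,
\begin{equation}\label{eq:hidden}
\E\big[\|\Pi^\perp P_r\Pi^\perp\|_2^2/|P_r|\big]\le C(d/d')^r\chi_r'\to0.
\end{equation}

The diagonal factor of $A_1$ changes $\|\wedge^2P_r\|_2^2/|P_r|^3$ by a factor of at most $C^{\gamma+1}$. At the cost of a constant we may thus compute $\chi_r$ on the event that $\gamma=0$ in $A_1$. On this event $P_r$ begins and ends with a factor $S$, so $\Pi_\cA P_r^\circ\Pi_\cA=\Pi_\cW P_r^\circ\Pi_\cW$. Now \eqref{eq:visible}--\eqref{eq:hidden} give $\chi_r\to0$, and \eqref{eq:kappa} shows that $\pi$ is stable. \qed

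\subsection{The lower bound}
We prove Proposition~\ref{P:lower} by exhibiting a labeling that $G(n,d,0)$ admits with high probability, but a null graph only with exponentially small probability.

Locally, $G(n,d,0)$ with its spins converges in probability to the following Galton--Watson tree. The root $o$ has a uniform spin. A variable of spin $\omega$ has $\Po(d)$ child constraints. In each of them it takes a uniform position $h$, and the weight function and spins $(\psi,\tau)$ have probability $q^{1-k}p(\psi)\psi(\tau)\mathbf 1\{\tau_h=\omega\}$. The \emph{shape} of the tree is the tree without its spins. Levels count variables only.

Since $\pi$ is a fixed point, Kolmogorov's theorem lets us attach $\mu_x\in\cP(\Omega)$ to the variables with the following properties, for every $r$. Given the first $r$ levels with their spins, the $\mu_x$ on level $r$ are independent with laws $q\mu(\sigma_x)\dd\pi(\mu)$. Those above level $r$ are computed from them by Belief Propagation. In particular $\mu_o$ is the posterior of $\sigma_o$ given the shape up to level $r$ and the $\mu_x$ on that level.

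Pass each $\mu_x$ on level $r$ through a fixed channel, and let $\pi'$ be the law of the posterior of a spin given the channel output. The posterior $\mu_o'$ of $\sigma_o$ given the shape up to level $r$ and these outputs has law $\cT_d^r\pi'$. It is a conditional expectation of $\mu_o$. If $\pi'$ is close to $\pi$, then Lemma~\ref{L:inv}(a) yields
\begin{equation}\label{eq:degrade}
\E\|\mu_o-\mu_o'\|_2^2=(\pi-\cT_d^r\pi')(\|\cdot\|_2^2)\to0\qquad(r\to\infty).
\end{equation}

We use this twice. First let the channel erase with a small probability $\eps$. Condition on the first $r$ levels with their spins, and take the Hoeffding decomposition of $\mu_o$ in the independent $\mu_x$ on level $r$. Each non-constant term involves an erased variable with probability at least $\eps$, and is then orthogonal to $\mu_o'$. So the left side of \eqref{eq:degrade} is at least $\eps$ times the expected conditional variance of $\mu_o$. It follows that every $\mu_x$ is a measurable function of the subtree of $x$ with its spins.

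Second, partition $\cP(\Omega)$ into finitely many small cells with $\pi$-null boundaries, and let the channel report the cell. Let $U_x$ be the shape of the first $r$ levels below $x$, with each variable marked by its cell. If a variable has more than $K$ child constraints, we delete them and only record this fact. Then $U=U_o$ takes finitely many values. Let $P_U$ be its law, $\mu_U$ the posterior of $\sigma_o$ given $U$, and $\pi_U$ the law of $\mu_U$. As $\mu_U=\E[\mu_o|U]$ and $U$ contains the cell of $\mu_o$, the law $\pi_U$ is close to $\pi$ when the cells are small.

For a child constraint $b$ of $o$, let $V_b$ consist of its weight function, the position of $o$ and the labels $U_x$ of its children. The family $(V_b)$ and the cell of $\mu_o$ determine $U_o$. By \eqref{eq:degrade} and Fano's inequality,
$$\eta_0=H(U_o\,|\,(V_b)_b)$$
is arbitrarily small if first $r$ and then $K$ are large.

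Now consider labelings of the incidences between variables and constraints by values of $U$. The \emph{type} of a constraint is its weight function with its $k$ labels. The type of an incidence is the type of its constraint with the position marked; it can be written as a pair $(U,V)$. The type of a variable is the multiset of the types of its incidences. In the tree, label the incidence $(x,b)$ by the value of $U_x$ computed from the component of $x$ after deleting $b$. The resulting types have the following laws.
\begin{itemize}
\item The constraint type has density $\psi(\mu_{U_1},\dots,\mu_{U_k})$ with respect to $p\otimes P_U^{\otimes k}$. Its divergence from this measure is $Q(\pi_U)$. Let $\alpha$ be the corresponding law of the incidence type.
\item Let $\beta$ be the law of the type $(U_b,V_b)_{b\le\gamma}$ of the root. Here $\gamma=\Po(d)$, and the mean measure of $\beta$ is $d\alpha$. With respect to independent weight functions, positions and labels, the family $(V_b)$ has density $|v|$, where $v$ is built from the posteriors $\mu_U$. Moreover $H((U_b)_b|(V_b)_b)\le d\eta_0$.
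\end{itemize}
Let $\Po(d\alpha)$ denote the Poisson process with intensity $d\alpha$. Comparing densities gives
\begin{equation}\label{eq:star}
\KL{\beta}{\Po(d\alpha)}\ge\E\Lambda(|v|)-d\eta_0+dH(U)-dQ(\pi_U),
\end{equation}
where $\E\Lambda(|v|)$ is evaluated at $\pi_U$.

Call a labeling of a graph on $n$ variables \emph{good} if the number of constraints divided by $n$, the frequencies of the incidence types and the frequencies of the variable types are within $\eps$ of $d/k$, $\alpha$ and $\beta$. Since $U$ is a function of the tree with its spins, it agrees with a function of boundedly many levels with probability close to one. By local convergence, $G(n,d,0)$ has a good labeling with high probability.

Next take a null graph and label its incidences independently from $P_U$. Write $o_\eps(1)$ for terms that vanish as $n\to\infty$ and then $\eps\to0$. Any particular good labeling is chosen with probability $\exp(-n(dH(U)+o_\eps(1)))$. By Sanov's theorem, the constraint types have the required frequencies with probability at most $\exp(-n(dQ(\pi_U)/k-o_\eps(1)))$. Given these types, the incidences choose their variables uniformly and independently. So the variable types are independent Poisson processes conditioned on their totals, an event of probability $n^{-O(1)}$. By Sanov's theorem and the lower semicontinuity of the divergence, they have the required frequencies with probability at most $\exp(-n(\KL\beta{\Po(d\alpha)}-o_\eps(1)))$.

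Combining these estimates with \eqref{eq:star}, the expected number of good labelings of a null graph is at most
$$\exp\big(-n(\cB(d,\pi_U)-d\eta_0-o_\eps(1))\big).$$
Recall that $F_n(d)$ is the divergence of $G(n,d,0)$ from the null law. Data processing, applied to the existence of a good labeling, gives $\liminf F_n(d)/n\ge\cB(d,\pi_U)-d\eta_0$. Finally let $\eta_0\to0$ and refine the cells. \qed

\subsection{Rare phases}
We prove Proposition~\ref{P:rare}. Take $\eta$ from Lemma~\ref{L:inv}. By Lemma~\ref{L:inv}(b), Lemma~\ref{L:cav}(a) and \eqref{eq:mean},
\begin{equation}\label{eq:near}
\E\big[\|\rho-\pi_{a,\theta}\|^2\mathbf 1\{\|\rho-\pi\|\le3\eta\}\big]\le C\Delta,\qquad\text{and so}\qquad\pr[\eta\le\|\rho-\pi\|\le3\eta]\le C\Delta.
\end{equation}
It remains to show that $\cE=\{\|\rho-\pi\|>2\eta\}$ has probability $O(\Delta)$ near $(d,0)$. Otherwise there is a sequence, regular at $d$, with $\Delta=o(\pr[\cE])$. In particular $\pr[\cE]\ge1/n$ eventually. We will show that
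\begin{equation}\label{eq:han}
\liminf\E_\cE Q(\rho)\ge kf'(d)=Q(\pi).
\end{equation}
This leads to a contradiction. Indeed, with $G^+$ from Lemma~\ref{L:couple}(b) we have $\rho^+\to\pi$ under $\pr_\cE$. By Lemma~\ref{L:limit}, any limit of $\rho$ under $\pr_\cE$ is a fixed point dominated by $\pi$. By \eqref{eq:han} and Lemma~\ref{L:rigid} it equals $\pi$, contrary to the definition of $\cE$.

List the constraints in random order as $e_1,\dots,e_N$, and let $Y$ consist of $N$ and the pins. Outside an event of negligible probability, $N=dn/k+o(n)$ also under $\pr_\cE$. We first show that $e_N$ rarely affects $\cE$.

Let $\Gamma$ be the posterior covariance matrix of the indicators $\varphi_{y,\tau}=\mathbf 1\{\sigma_y=\tau\}$, where $y\in[n]^k$ and $\tau\in\Omega^k$. Put $s=n^{-k}\|\Gamma\|_2$. Lemma~\ref{L:pin}(a) gives $\E s^2\le C\Delta$. If a measure $\bck\cdot'$ has a bounded density $z$ with respect to the posterior, then
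\begin{equation}\label{eq:tilt}
n^{-k}\sum_{y,\tau}\big(\bck{\varphi_{y,\tau}}'-\bck{\varphi_{y,\tau}}\big)^2=n^{-k}\sum_{y,\tau}\mathrm{Cov}(\varphi_{y,\tau},z)^2\le n^{-k}\|\Gamma\|_{\rm op}\mathrm{Var}(z)\le Cs.
\end{equation}
Replacing $e_N$ by any other constraint is such a change of measure. If $s$ is below a small constant, it moves $\rho$ by less than $\eta$. Thus, by \eqref{eq:near}, the conditional probability $\xi=\pr[\cE|e_{<N},Y]$ satisfies
\begin{equation}\label{eq:pivotal}
\pr[0<\xi<1]\le C\Delta=o(\pr[\cE]).
\end{equation}

Obtain $Z_j$ from $Z$ by replacing each of the weights of $e_{j+1},\dots,e_N$ by $\bar\psi(\lambda_\sigma)$. Under $\pr$, the density of $e_j$ given $(e_{<j},Y)$ with respect to $\nu$ is $Z_j/Z_{j-1}$. Under $\pr_\cE$ and given $Y$, let $K_j$ be the expected divergence from $\nu$ of the conditional law of $e_j$ given $e_{<j}$. The constraints remain exchangeable, so $K_j$ increases with $j$. By Gibbs' inequality, $K_j\ge\E_\cE[\ln(Z_j/Z_{j-1})|Y]$. For $j=N$ we have exactly $K_N=\E_\cE[\ln(Z_N/Z_{N-1})-\ln\xi\,|Y]$. With $N_0=\lfloor(d-\eps)n/k\rfloor$ it follows that
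\begin{equation}\label{eq:chain}
\E_\cE\ln\frac{Z_N}{Z_{N_0}}\le\E_\cE\Big[(N-N_0)\Big(\ln\frac{Z_N}{Z_{N-1}}-\ln\xi\Big)\Big]+o(n).
\end{equation}

Consider the left side. Since $\bar\psi\le e^{\bar\psi-1}$, the number $Z_{N_0}$ is at most $e^{o(n)}$ times the partition function of $e_1,\dots,e_{N_0}$ and the pins with parameter $d-\eps$. A constraint changes a log-partition function by $O(1)$, and a pin changes it by $O(1+\text{degree})$. By Lemma~\ref{L:couple}(a), the left side is therefore at least $n(f(d)-f(d-\eps))-o(n)$.

Consider the right side. By \eqref{eq:pivotal}, $\E_\cE[-\ln\xi]=\E[-\xi\ln\xi]/\pr[\cE]=o(1)$. Again by \eqref{eq:pivotal}, we may replace $\mathbf 1_\cE$ by $\xi$ and integrate over $e_N$. Writing $\bck\cdot'$ for the posterior given $(e_{<N},Y)$, we obtain
$$\E_\cE\ln\frac{Z_N}{Z_{N-1}}=\E_\cE\int\Lambda\Big(\bck{\psi(\sigma_y)/\bar\psi(\lambda_\sigma)}'\Big)\dd\nu(\psi,y)+o(1)=\E_\cE Q(\rho)+o(1).$$
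The last step uses \eqref{eq:mean}, \eqref{eq:tilt} and Lemma~\ref{L:pin}(a), whose errors vanish under $\pr_\cE$ because $\Delta=o(\pr[\cE])$.

Thus \eqref{eq:chain} gives $f(d)-f(d-\eps)\le(\eps/k)\liminf\E_\cE Q(\rho)$. Letting $\eps\to0$ proves \eqref{eq:han}. \qed

\subsection{Proof of Theorem~\ref{T:main} and Proposition~\ref{P:kink}}\label{S:finish}
By \eqref{eq:IF} it suffices to study $F_n$.

\subsubsection*{Convergence}
By \eqref{eq:ass},
\begin{equation}\label{eq:step}
F(n,a,\theta)-F(n-1,a,\theta)=\E\Phi_\theta(X)-\int_{a^-}^a\partial_aF(n-1,t,\theta)\dd t,\qquad a-a^-=\frac{a(k-1)}n+O(n^{-2}).
\end{equation}
In particular these increments are bounded. Take a subsequence as in Proposition~\ref{P:phase}, and let $a=d\in\cR$ and $\theta=0$. By convexity the integral tends to $d(k-1)f'(d)=d(k-1)Q(\pi_d)/k$. By Jensen's inequality, adding pins to $G^-$ can only increase $\E\Lambda(|X|)$. Adding enough to make the sequence regular and using Lemma~\ref{L:cav}, we get
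\begin{equation}\label{eq:upper}
\limsup\,(F_n(d)-F_{n-1}(d))\le\cB(d,\pi_d)\qquad\text{along the subsequence.}
\end{equation}

Let $\underline f=\liminf F_n/n$, taken over all integers. By Propositions~\ref{P:stable} and~\ref{P:lower}, the right side of \eqref{eq:upper} is at most $\underline f(d)$ for almost every $d$. The initial subsequence was arbitrary. So for each compact interval $J$, dominated convergence gives $\int_J(F_n-F_{n-1}-\underline f)_+\to0$ along all integers. Averaging over $n$ yields $\int_J(F_n/n-\underline f)_+\to0$. As the functions are uniformly Lipschitz, $F_n/n$ converges everywhere. From now on $f$ denotes the limit.

\subsubsection*{The exceptional set}
Let $\cD$ be the set of $d$ at which $f$ is differentiable and at which there is a stable phase $\pi$ along some subsequence. By Proposition~\ref{P:stable}, $\cN=(0,\infty)\setminus\cD$ is a null set.

Let $d\in\cD$. Now \eqref{eq:conc} holds along all integers, and $\|\pi_{d,n}-\pi_{d,n-1}\|\to0$ by Lemma~\ref{L:cav}(a). Hence the limit points of $\pi_{d,n}$ form a connected set of fixed points. This set contains $\pi$, which is isolated by Lemma~\ref{L:inv}(a). So $\pi$ is the phase along all integers. By \eqref{eq:upper} and Proposition~\ref{P:lower}, $f(d)=\cB(d,\pi)$, and this is the maximum over all stable fixed points.

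Proposition~\ref{P:rare} now applies. It shows that for all $a$ near $d$ the stable fixed point $\pi_{a,0}$ is the phase at $a$. By \eqref{eq:deriv}, $Q(\pi_{a,0})/k$ is a subgradient of $f$ at $a$. It is continuous in $a$, so $f$ is differentiable near $d$. Thus $\cD$ is open.

\subsubsection*{The error term}
Let $d\in\cD$, let $(a,\theta)$ be near $(d,0)$, and write $\pi=\pi_{a,\theta}$. By Proposition~\ref{P:rare} and Lemma~\ref{L:cav}(a), both $\E\|\rho-\pi\|^2$ and $\E\|\rho^--\pi\|^2$ are $O(\Delta)$. For tame $\Phi$ and any $\rho'\in\cP^2(\Omega)$,
\begin{equation}\label{eq:taylor}
\Phi[\rho']=\Phi[\pi]+(\rho'-\pi)(w_\Phi)+O(\|\rho'-\pi\|^2),\qquad\|w_\Phi\|_{C^{2M+1}}\le C,
\end{equation}
where $w_\Phi$ depends on $\Phi,a,\pi$ only. To see this, differentiate twice along the segment from $\pi$ to $\rho'$. In the second derivative two of the samples are integrated against $\rho'-\pi$, and the integrand has derivatives $O(C^\gamma)$ of orders up to $M$ in each of them. The same expansion holds for $Q$.

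Apply \eqref{eq:root}, Lemma~\ref{L:cav} and \eqref{eq:taylor} to all $w$ with $\|w\|_{C^{2M+1}}\le1$. With $L$ the derivative of $\cT$ at $\pi$, we obtain
$$\|(\E\rho-\pi)-L(\E\rho-\pi)\|_*\le C\Delta.$$
By \eqref{eq:mean} the measure $\E\rho-\pi$ is centered. So Lemma~\ref{L:inv}(c) gives $\|\E\rho-\pi\|_*\le C\Delta$, and the same holds for $\E\rho^-$. Substituting this into \eqref{eq:taylor} and using Lemmas~\ref{L:cav}(b) and~\ref{L:pin}(c), we conclude that
\begin{equation}\label{eq:sharp}
\E\Phi(X)=\Phi[\pi_{a,\theta}]+O(\Delta),\qquad\E\Lambda(\bck{\psi(\sigma_y)})=Q(\pi_{a,\theta})+O(\Delta).
\end{equation}
The second estimate holds in $G^-$ as well.

The integrand in \eqref{eq:step} is monotone, and \eqref{eq:deriv} and \eqref{eq:sharp} evaluate it at both endpoints. Therefore
$$F(n,a,\theta)-F(n-1,a,\theta)=b(a,\theta)+O\big(\Delta(n,a,\theta)+\Delta(n-1,a,\theta)\big),$$
where $b(a,\theta)=\Phi_\theta[\pi_{a,\theta}]-a(k-1)Q(\pi_{a,\theta})/k$ does not depend on $n$. Fix a small $t>0$. Summing over $n$ and using \eqref{eq:Delta}, we get
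\begin{equation}\label{eq:pinned}
\frac1t\int_t^{2t}F(n,a,\theta)\dd\theta=\frac nt\int_t^{2t}b(a,\theta)\dd\theta+O(\ln n).
\end{equation}

It remains to remove the pins. The homogeneous extension of $\KL\mu u$ is $\sum_\omega\Lambda(x(\omega))-\Lambda(|x|)+|x|\ln q$, which is tame. By \eqref{eq:deriv}, \eqref{eq:root} and \eqref{eq:sharp}, we have $\partial_\theta F=n\,b_1(a,\theta)+O(n\Delta)$ with a bounded function $b_1$ that does not depend on $n$. The interval $[0,1/n]$ contributes $O(1)$ to the integral of the error. By \eqref{eq:Delta}, so does each of the $O(\ln n)$ dyadic intervals that cover $[1/n,2t]$. Hence, for $\theta\le2t$,
$$F(n,a,\theta)-F_n(a)=n\int_0^\theta b_1(a,s)\dd s+O(\ln n).$$
Together with \eqref{eq:pinned} this shows that $F_n(a)=n\,b_2(a)+O(\ln n)$ for some function $b_2$, uniformly for $a$ near $d$. Necessarily $b_2=f$. Theorem~\ref{T:main} follows by compactness. \qed

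\begin{proof}[Proof of Proposition~\ref{P:kink}]
The laws of $(\sigma^*,G(n,a,0))$ and $(\sigma^*,G(n,a',0))$ have total variation distance $O(\sqrt n|a-a'|)$, as they differ only in the mean of a Poisson variable. The expected distance between the two posteriors is at most twice that. By \eqref{eq:deriv}, $|F_n'(a)-F_n'(a')|\le Cn^{3/2}|a-a'|$. So the second difference of $F_n$ at $d_0$ with step $s/\sqrt n$ is at most $Cs^2\sqrt n$. That of $nf$ is at least $js\sqrt n$, where $j>0$ is the jump of $f'$. For a small constant $s$, it follows that $|F_n-nf|=\Omega(\sqrt n)$ at one of the three points. Now apply \eqref{eq:IF}.
\end{proof}

\subsection{Proof of Lemma~\ref{L:pin}}\label{S:pin}
Let $h_t$ be the conditional entropy of $\sigma^*_x$ given a uniform variable $x$, the constraints and exactly $t$ pins. Then $\iota_t=h_t-h_{t+1}\ge0$ and $\sum_t\iota_t\le\ln q$. With $T=\Po(n\theta)$ put
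$$\Delta_0=\frac1{n\theta}+\sum_{j\ge0}2^{-j}\E\iota_{T+j}.$$
Let $\Delta$ be the sum of the numbers $\Delta_0$ for $G$ and for the models with one or two variables deleted. Since $\int_0^\infty\pr[T=t]\dd\theta=1/n$ for every $t$, the bound \eqref{eq:Delta} holds.

(a) By the chain rule, the expected divergence of $\mu_y$ from the product of its marginals is $\sum_{j<\ell}\E[h_T-h_{T+j}]\le\ell2^\ell\Delta_0$. Now apply Pinsker's inequality.

(b) Fix $t$, a spin $\omega$ and a function $w$ with $\|w\|_{C^1}\le1$. Consider $t+2$ pins at $x_1,\dots,x_{t+2}$. Let $\mu^{(j)}$ be the marginal of $x_j$ given the constraints and the other $t+1$ pins, and put
$$\alpha_j=w(\mu^{(j)})\big(\mathbf 1\{\sigma^*_{x_j}=\omega\}-\mu^{(j)}(\omega)\big).$$
For $j=1,2$ define $\alpha_j'$ in the same way, using only the pins $3,\dots,t+2$. Then $\E\alpha_1'\alpha_2'$ is the second moment of the $\omega$-coordinate of $\cC(w)$ given $T=t$.

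The variable $\alpha_2$ has mean zero given the constraints, all locations and all pinned spins but the second. These data determine $\alpha_1'$, so $\E\alpha_1'\alpha_2=0$. Similarly $\E\alpha_1\alpha_2'=0$. Exchangeability and $\E(\sum_j\alpha_j)^2\ge0$ give $\E\alpha_1\alpha_2\ge-1/(t+1)$. Pinsker's inequality gives $\E(\alpha_1-\alpha_1')^2\le C\iota_t$. Therefore
$$\E\alpha_1'\alpha_2'=\E(\alpha_1-\alpha_1')(\alpha_2-\alpha_2')-\E\alpha_1\alpha_2\le C\iota_t+\frac1{t+1}.$$
Since $\E[1/(T+1)]\le1/(n\theta)$, the claim follows from \eqref{eq:fourier}.

(c) Write $\varphi_y=\varphi(\mu_{y_1},\dots,\mu_{y_\ell})$ and $D_x=\sigma^*_x-\mu_x$. By Taylor's formula and (a), the difference in question equals
$$\E\big[\nabla\Phi(\varphi_y)\cdot(\varphi(\sigma_y^*)-\varphi_y)\big]+O(C_K^\ell\Delta).$$
Substitute $\sigma^*_x=\mu_x+D_x$ and expand $\varphi(\sigma_y^*)-\varphi_y$ multilinearly. The terms with a single $D$ have conditional mean zero given $G$ and $y$. Group the other terms by the first two positions $i<j$ that carry a $D$. Each group sums to
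$$\varphi(\mu_{y_1},\dots,\mu_{y_{i-1}},D_{y_i},\mu_{y_{i+1}},\dots,\mu_{y_{j-1}},D_{y_j},\sigma^*_{y_{j+1}},\dots,\sigma^*_{y_\ell}).$$
Multiply by $\nabla\Phi(\varphi_y)$, fix everything except $y_i$ and $y_j$, and average over these two. The result is the integral against $\cC\otimes\cC$ of a function of $(\mu_{y_i},\mu_{y_j})$. Its derivatives of orders up to $M$ in each argument are bounded by $C_K^\ell$. So it is at most $C_K^\ell\|\cC\|^2$ in absolute value, and (b) completes the proof. \qed

\section{Applications}

\subsection{Proof of Theorem~\ref{T:sbm}}
Take $k=2$ and $\Psi=\{R\}$. The assumption on the rows is {\bf SYM}. As $R$ is symmetric, the orientation of a constraint carries no information. In $G(n,d,0)$ each pair $\{x,y\}$ is joined by $\Po(dR(\sigma_x^*,\sigma_y^*)/n)$ constraints. This number can be coupled with the edge indicator of $G_{\rm sbm}$ with expected difference $O(n^{-2})$. The expected number of loops is $O(1)$. The theorem follows from \eqref{eq:transfer} and Theorem~\ref{T:main}. \qed

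\subsection{Proof of Theorem~\ref{T:ldgm}}
Let $p$ be uniform on the two functions $1\pm(1-2\eta)\sigma_1\cdots\sigma_k$. Then {\bf SYM} holds. The graphs $G^*$ and $G_{\rm code}$ differ only in the constraints with a repeated variable, of which there are $O(1)$ in expectation. So \eqref{eq:transfer} and Theorem~\ref{T:main} give the first assertion.

Let $k\ge3$. For a fixed point $\pi$ put $s=\int(\mu(1)-\mu(-1))^2\dd\pi(\mu)\le1$. The law $\cT_d\pi$ is that of the posterior of a uniform spin $\omega$ given a Poisson process of messages, whose intensity is $d\,m(\omega)$ times the law of a $\pi$-message. Pinsker's inequality bounds the information in this experiment from below. Its mean divergence from the process with $m(\omega)$ replaced by $1$ bounds it from above. Hence
$$s/2\le d\,\E[\Lambda(m(\omega))-m(\omega)+1]\le d\,\E(m(\omega)-1)^2\le ds^{k-1}.$$
So either $s=0$ and $Q(\pi)=0$, or $s^{k-2}\ge1/(2d)$ and $Q(\pi)\ge(1-2\eta)^2s^k/4$.

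By Theorem~\ref{T:main}, $f'$ therefore vanishes on $(0,1/2)$, and on each bounded interval its non-zero values off $\cN$ are bounded away from zero. But $f$ is not constant, because $c_p>0$ and $i(d)\le\ln2$. Thus $f'$ jumps at some $d_0$, and Proposition~\ref{P:kink} applies. \qed

\end{document}
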